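\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kummer}{{}_{1}F_{1}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the Product of Positive Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $X_i$ be free, identically distributed, positive random variables whose logarithms have mean zero and finite variance $\xi^2$.
Ho's theorem says that the logarithm of the free product of $X_1^{1/\sqrt n},\dots,X_n^{1/\sqrt n}$ converges in distribution to the free sum of a semicircular and a uniform variable, with moment-generating function $e^{\xi^2s/2}\,\kummer(1-s;2;-\xi^2s)$.
We give a short proof by characteristic functions.
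The sum is handled by one contour integral, and the product by a second-order Taylor expansion of the logistic function.
No moment of $\log X_i$ beyond the second is used.
\end{abstract}

\section{Introduction}

In free probability \cite{vdn}, normalized sums of free, identically distributed, centered variables of finite variance converge to the semicircle distribution.
For commuting positive variables, a limit theorem for sums becomes one for products on taking logarithms, and the limit is log-normal.
Free variables do not commute, so the logarithm of a product is no longer the sum of the logarithms, and a separate argument is needed.

Ho \cite{ho} found that the discrepancy has a very simple form in the limit.
If the factors are free and identically distributed, and their logarithms have mean zero and variance $\xi^2$, then the logarithm of the central limit is a semicircular variable of variance $\xi^2$ plus a free variable uniform on $[-\xi^2/2,\xi^2/2]$.
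This paper gives a short proof of that theorem.

The limit law goes back to Bercovici and Voiculescu \cite{bv92}, and its moments to Biane \cite{biane}.
General criteria for the convergence of free products are given in \cite{bp,bw,cg}.
Banna, Gilliers and Tseng \cite{bgt} give a combinatorial proof of convergence and, under stronger moment assumptions, rates; they quote \cite{ho} for the logarithm of the limit.
We know of three proofs that identify this logarithm.
Ho applies Lagrange inversion to both the sum and the product, matches a double sum with the Buchholz expansion of $\kummer$, and appeals to uniqueness in the moment problem.
Auer and Voit \cite{av} use matrix Brownian motions and spherical functions, followed by a limit of large dimension.
Auer \cite{auer} computes the moments of the free sum of a semicircular and a uniform variable.
The last two proofs concern the limit law itself, and must be combined with a limit theorem to give Ho's statement.\footnote{The full texts of \cite{av,auer} were not at hand, and our account is limited to their announced methods as we recall them.}

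The proof here computes characteristic functions, and obtains the convergence and the limit together.
It needs no integer moments, combinatorial identities, matrix models or truncation, and no earlier result on the limit law.
From free probability it takes only the basic rules for the $R$- and $S$-transforms.

Several ingredients have earlier sources.
Lemma \ref{lem:mellin} is the Mellin transform formula of Haagerup and M\"oller \cite[Lemma 10]{hm}, taken at imaginary exponents; we include its short proof.
The change of variable in Sect.~\ref{sec:sum} is the usual one for adding a semicircular variable \cite{bianesemi}.
The resulting map $J$ also occurs in the work of Claeys and Wang \cite{cw} on random matrices with an equispaced source.
Contour integrals like \eqref{eq:contour} are known for Gaussian matrices with a source \cite{bh}, and for the integer moments of free unitary Brownian motion \cite{dh}.
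What we add is the observation that these tools, with the Taylor expansion of Lemma \ref{lem:taylor}, prove the whole theorem.

Sect.~\ref{sec:main} states the theorem and reduces it to two propositions, which are proved in Sects.~\ref{sec:sum} and \ref{sec:prod}.
Sect.~\ref{sec:prop} records some consequences, and Sect.~\ref{sec:con} concludes.

\section{Main Results}
\label{sec:main}

For a self-adjoint variable $A$ with distribution $\mu_A$, write $\varphi(f(A))=\int f\,d\mu_A$.
We call $A$ positive if $\mu_A$ is carried by $(0,\infty)$, so that $\log A$ exists; $A$ may be unbounded.
For free positive $A$ and $B$, the symbol $A\boxtimes B$ denotes a variable distributed as $A^{1/2}BA^{1/2}$.

\begin{theorem}[Ho \cite{ho}]
\label{thm}
Let $X_1,X_2,\dots$ be free, identically distributed, positive random variables with $\varphi(\log X_i)=0$ and $\varphi(\log^2X_i)=\xi^2<\infty$.
The distribution of
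\[
Y_n=X_1^{1/\sqrt n}\boxtimes X_2^{1/\sqrt n}\boxtimes\cdots\boxtimes X_n^{1/\sqrt n}
\]
converges weakly to that of a positive variable $Y$, for which the following hold.
\begin{enumerate}[(a)]
\item $\log Y$ has the distribution of
\[
Z=\xi G+\tfrac12\xi^2F,
\]
where $G$ and $F$ are free, $G$ is semicircular with mean $0$ and variance $1$, and $F$ is uniform on $[-1,1]$.
\item For every complex $s$, the moment-generating function $\varphi(e^{s\log Y})$ equals
\[
M(s)=e^{\xi^2s/2}\,\kummer(1-s;2;-\xi^2s).
\]
\end{enumerate}
\end{theorem}

Here $\kummer(a;b;z)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!}$, with $(a)_j=a(a+1)\cdots(a+j-1)$.
The factors may have infinite mean, which is why the theorem is stated for weak convergence.
For bounded $X_i$ the moments converge as well (Sect.~\ref{sec:prop}).

The theorem follows from two computations.

\begin{proposition}
\label{prop:sum}
$\varphi(e^{sZ})=M(s)$ for every complex $s$.
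\end{proposition}

\begin{proposition}
\label{prop:prod}
Under the assumptions of Theorem \ref{thm}, $\varphi(e^{s\log Y_n})\to M(s)$ for every $s\in i\R$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm}]
By the two propositions, the characteristic function of $\log Y_n$ converges pointwise to that of $Z$.
L\'evy's continuity theorem gives $\log Y_n\to Z$ in distribution, and hence $Y_n\to Y=e^Z$ in distribution.
This proves the convergence and (a), and then (b) is Proposition \ref{prop:sum}.
\end{proof}

If $\xi=0$, then $Y_n=1$ and $Z=0$, and both propositions are trivial.
From now on we write $t=\xi^2$ and assume $t>0$.

\section{Moment-Generating Function for $Z=\xi G+\frac12\xi^2F$}
\label{sec:sum}

For a bounded self-adjoint $A$, the Cauchy transform $C_A(z)=\varphi((z-A)^{-1})$ maps a neighborhood of $\infty$ conformally onto a neighborhood of $0$.
The $R$-transform is $R_A(w)=C_A^{-1}(w)-1/w$.
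It is additive over free summands, and equals $tw$ for a centered semicircular variable of variance $t$ \cite{v86,vdn}.
With $U=\frac12tF$, we therefore have
\begin{equation}
C_Z^{-1}(w)=C_U^{-1}(w)+tw
\label{eq:R}
\end{equation}
for small $w\ne0$.

\begin{proof}[Proof of Proposition \ref{prop:sum}]
Since $U$ is uniform on $[-t/2,t/2]$, for large $|u|$ we have
\[
C_U\bigl(t(u+\tfrac12)\bigr)=\frac1t\int_0^1\frac{dy}{u+y}=\frac1t\log\Bigl(1+\frac1u\Bigr),
\]
where the principal logarithm is analytic on $|u|>1$.
Taking this value as $w$ in \eqref{eq:R} shows that $C_Z^{-1}(w)$ equals
\[
J(u)=t\bigl(u+\tfrac12\bigr)+\log\Bigl(1+\frac1u\Bigr).
\]
In other words,
\begin{equation}
C_Z(J(u))=w=\frac{J(u)}t-\frac12-u .
\label{eq:CJ}
\end{equation}

Let $u$ run counterclockwise around a large circle centered at $0$.
Then $z=J(u)=tu+O(1)$ winds once around the support of $\mu_Z$, and Cauchy's formula gives
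$\varphi(e^{sZ})=\frac1{2\pi i}\oint e^{sz}C_Z(z)\,dz$.
Insert \eqref{eq:CJ}.
The entire function $e^{sz}(z/t-1/2)$ integrates to zero, so for $s\neq0$ an integration by parts leaves
\begin{equation}
\varphi(e^{sZ})=-\frac1{2\pi i}\oint u\,e^{sJ(u)}J'(u)\,du=\frac1{2\pi i\,s}\oint e^{sJ(u)}\,du .
\label{eq:contour}
\end{equation}
Now $e^{sJ(u)}=e^{ts/2}e^{tsu}(1+1/u)^s$.
Multiplying the exponential and binomial series and reading off the coefficient of $1/u$, we get
\[
\varphi(e^{sZ})=e^{ts/2}\sum_{j\ge0}\frac1s\binom{s}{j+1}\frac{(ts)^j}{j!}.
\]
This is $M(s)$, because $\frac1s\binom{s}{j+1}=(-1)^j(1-s)_j/(2)_j$.
At $s=0$ both $\varphi(e^{sZ})$ and $M(s)$ equal $1$.
\end{proof}

\section{Products of Positive Free Random Variables}
\label{sec:prod}

For a positive $A$, the function $\psi_A(z)=\varphi\bigl((1-zA)^{-1}\bigr)-1$ is an increasing bijection from $(-\infty,0)$ onto $(-1,0)$.
The $S$-transform is the positive function
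\[
S_A(z)=\frac{1+z}{z}\,\psi_A^{-1}(z),\qquad -1<z<0 .
\]
If $A$ and $B$ are free and positive, bounded or not, then $A\boxtimes B$ is positive and $S_{A\boxtimes B}=S_AS_B$ on $(-1,0)$; see \cite{v87} and \cite[\S6, in particular Corollary 6.6]{bv93}.
Thus, writing $S_n$ for the $S$-transform of $X_1^{1/\sqrt n}$,
\begin{equation}
\log S_{Y_n}=n\log S_n .
\label{eq:mult}
\end{equation}

On the logarithmic scale, the $S$-transform has a classical meaning.
Let $V$ be an ordinary random variable distributed as $\log A$.
Let $L$ be classically independent of $V$, with the logistic distribution function $\ell(x)=1/(1+e^{-x})$.
The distribution function of $V+L$ is
\[
D_A(x)=\E\,\ell(x-V)=1+\psi_A(-e^{-x}).
\]
It is continuous and strictly increasing, and solving $D_A(x)=p$ gives
\begin{equation}
D_A^{-1}(p)=\log\frac p{1-p}-\log S_A(p-1),\qquad 0<p<1 .
\label{eq:quantile}
\end{equation}
Both lemmas below come from this formula.

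\begin{lemma}[cf.\ {\cite[Lemma 10]{hm}}]
\label{lem:mellin}
For positive $A$ and $s\in i\R$,
\[
\varphi(e^{s\log A})=\frac1{\Gamma(1+s)\Gamma(1-s)}\int_0^1p^s(1-p)^{-s}e^{-s\log S_A(p-1)}\,dp .
\]
\end{lemma}

\begin{proof}
The quantile function $D_A^{-1}$ carries Lebesgue measure on $(0,1)$ to the distribution of $V+L$.
Hence $\E e^{sV}\,\E e^{sL}=\int_0^1e^{sD_A^{-1}(p)}\,dp$.
Insert \eqref{eq:quantile} and divide by
$\E e^{sL}=\int_0^1p^s(1-p)^{-s}\,dp=\Gamma(1+s)\Gamma(1-s)\ne0$.
\end{proof}

\begin{lemma}
\label{lem:taylor}
Under the assumptions of Theorem \ref{thm}, for every $p\in(0,1)$,
\[
-n\log S_n(p-1)\to t\bigl(p-\tfrac12\bigr).
\]
\end{lemma}

\begin{proof}
Put $x=\log\frac p{1-p}$, so that $\ell(x)=p$.
Since $\ell'=\ell(1-\ell)$, and $\ell''=\ell'(1-2\ell)$ is bounded and continuous, Taylor's theorem gives
\[
\ell(x+h)=p+p(1-p)\Bigl[h-\bigl(p-\tfrac12\bigr)h^2\Bigr]+h^2\varepsilon(h),
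\]
where $\varepsilon$ is bounded on $\R$ and $\varepsilon(h)\to\varepsilon(0)=0$ as $h\to0$.

Let $v$ be an ordinary random variable distributed as $\log X_1$, and let $D_n$ be $D_A$ for $A=X_1^{1/\sqrt n}$.
Fix $a\in\R$ and take $h=a/n-v/\sqrt n$, so that $\E\,\ell(x+h)=D_n(x+a/n)$.
We have $n\E h=a$ and $n\E h^2\to t$.
Also $nh^2\le(|a|+|v|)^2$, so $n\E[h^2\varepsilon(h)]\to0$ by dominated convergence.
Therefore
\[
n\bigl[D_n(x+a/n)-p\bigr]\to p(1-p)\Bigl[a-t\bigl(p-\tfrac12\bigr)\Bigr].
\]
By \eqref{eq:quantile}, the number $a_n=-n\log S_n(p-1)$ satisfies $D_n(x+a_n/n)=p$.
As $D_n$ is increasing, $a_n<a$ for large $n$ if $a>t(p-\frac12)$, and $a_n>a$ for large $n$ if $a<t(p-\frac12)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prod}]
Apply Lemma \ref{lem:mellin} to $Y_n$.
Since $s$ is imaginary, the integrand has modulus $1$.
By \eqref{eq:mult}, Lemma \ref{lem:taylor} and bounded convergence,
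\begin{equation}
\varphi(e^{s\log Y_n})\to\frac1{\Gamma(1+s)\Gamma(1-s)}\int_0^1p^s(1-p)^{-s}e^{ts(p-1/2)}\,dp .
\label{eq:euler}
\end{equation}
The right side is Euler's integral for $M(s)$.
Indeed, expand $e^{ts(p-1/2)}=e^{ts/2}\sum_{j\ge0}(-ts)^j(1-p)^j/j!$, which converges uniformly on $[0,1]$, and use the beta integral
\[
\int_0^1p^s(1-p)^{j-s}\,dp=\Gamma(1+s)\Gamma(1-s)\,\frac{(1-s)_j}{(2)_j}. \qedhere
\]
\end{proof}

The proof of Theorem \ref{thm} is now complete.

\section{Properties of the Central Limit}
\label{sec:prop}

The variable $\log Y$ is bounded and symmetric, because $Z$ is.
Setting $s=k$ in Theorem \ref{thm}(b) recovers the known moments \cite{biane,ho}:
\[
\varphi(Y^k)=e^{k\xi^2/2}\,\kummer(1-k;2;-k\xi^2).
\]

If the $X_i$ of Theorem \ref{thm} are also bounded, then $\varphi(Y_n^k)\to\varphi(Y^k)$ for every integer $k\ge1$.
Given the weak convergence, it suffices by uniform integrability to bound each moment of $Y_n$ uniformly in $n$.
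For a bounded positive $A$, the function $\log S_A$ is analytic at $0$.
By inversion of power series, its first $k$ Taylor coefficients are obtained from the first $k$ moments of $A$ by a diffeomorphism $(0,\infty)\times\R^{k-1}\to\R^k$, which sends $(1,\dots,1)$ to $0$.
Each moment of $X_1^{1/\sqrt n}$ is $1+O(1/n)$, since $|e^y-1-y|\le y^2e^{\max(y,0)}$.
The coefficients of $\log S_n$ are thus $O(1/n)$.
By \eqref{eq:mult} those of $\log S_{Y_n}$ are bounded in $n$, and so is each moment of $Y_n$.

\section{Conclusion}
\label{sec:con}

For free, identically distributed, positive factors whose logarithms are centered and have finite variance, Ho's theorem reduces to two integrals for the same function $M(s)$.
The free sum gives the contour integral \eqref{eq:contour}, and the free product gives the real integral \eqref{eq:euler}.
A single map lies behind both.
On its cut $u=p-1\in(-1,0)$, the function $J$ has real part $\log\frac p{1-p}+\xi^2(p-\frac12)$, which is the limit of the quantile functions $D_{Y_n}^{-1}(p)$.

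\end{document}
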